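\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Problem}{(\(p\)-SPNI)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rep}{\operatorname{Rep}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{The smoothed number of non-dominated points in multi-player network interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two player shortest path network interdiction problem is known to be intractable: it can have exponentially many non-dominated points. We show that slight random noise in the arc lengths removes this intractability. Fix a number \(p\ge2\) of players, and consider any network with \(n\) vertices, \(m\) arcs, arbitrary interdiction costs and an arbitrary budget. If the lengths are drawn independently from \([0,1]\) with densities at most \(\phi\), then the expected number of non-dominated points is \(\mathcal{O}((mn\phi)^{p-1})\). The bound also holds if one player is left unperturbed, or if all players share a single noise term per arc. Series-parallel networks give a matching lower bound for \(m\ge 2n\) and \(16\le\phi\le2^{n/(4p)}\). The upper bound follows from a general theorem on the deletion of randomly weighted elements against followers with linear objectives. For independently perturbed integer lengths, we compute all non-dominated points in expected polynomial time on graphs of bounded treewidth. Unless \(\mathcal{P}=\mathcal{NP}\), this is impossible on every minor-closed class of unbounded treewidth.
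\end{abstract}

\end{frontmatter}

\section{Introduction}

In shortest path network interdiction, an interdictor spends a limited budget on deleting arcs, and a player then travels from source to sink along a shortest remaining path. The interdictor wants this path to be long. If several players use the network and each has its own arc lengths, the interdictor has one objective per player and has to choose among the non-dominated points of a multiobjective problem.

With one player, the problem is \(\mathcal{NP}\)-hard, cf. \cite{ball1989}, and it is strongly \(\mathcal{NP}\)-hard on planar networks, cf. \cite{pan2016}. Exact methods based on integer programming are given by \cite{israeli2002}. Algorithms for the closely related length-bounded cut problem on graphs of small treewidth are given by \cite{dvorak2018} and \cite{kolman2018}. The problem with two players was introduced by \cite{busam2020}. They construct series-parallel instances with exponentially many non-dominated points, solve the problem on series-parallel graphs in pseudopolynomial time, and ask for algorithms on more general graph classes. Their construction rules out any method that lists all non-dominated points in polynomial time. It leaves open whether this obstacle persists when the lengths are subject to even a small measurement error.

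For linear objectives, questions of this kind have been answered by smoothed analysis, cf. \cite{spielman2004}. In the model of \cite{beier2004}, an adversary chooses for each coefficient a density bounded by \(\phi\). With \(N\) binary variables, one perturbed linear objective and one arbitrary objective, the expected number of non-dominated points is \(\mathcal{O}(N^2\phi)\), cf. \cite{beier2023}. For a fixed number \(d\) of perturbed linear objectives, \cite{roeglin2009} proved the first polynomial bound. It was improved to \(\mathcal{O}(N^{2d}\phi^{d(d+1)/2})\) by \cite{moitra2012} and, for quasiconcave densities, to \(\mathcal{O}(N^{2d}\phi^d)\) by \cite{brunsch2015}. Lower bounds are given by \cite{brunsch2014}.

These results do not apply to interdiction. They need the value of each solution to be linear in the random coefficients, whereas the value of an interdiction strategy is a minimum of possibly exponentially many linear forms. Treating the path as part of the solution does not help, because the interdictor would then choose the path. In fact, max-min objectives in general can have exponentially many non-dominated points with probability one, see Remark~\ref{rem:limits}. We are not aware of a published polynomial smoothed bound for the interdictor's non-dominated set, even with two players.

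\paragraph{Our contribution}
We determine the order of the smoothed number of non-dominated points for every fixed number \(p\ge2\) of players. The problem and the noise models are defined in Section~\ref{sec:problem}. In Section~\ref{sec:complexity}, we prove the upper bound \(\mathcal{O}((mn\phi)^{p-1})\) for all networks with lengths in \([0,1]\) and noise densities at most \(\phi\). For two players with independent lengths, the bound is \(4mn\phi+4\), and only one of the players has to be perturbed. For \(m\ge2n\) and \(16\le\phi\le2^{n/(4p)}\), we show that the bound is tight in \(m\), \(n\) and \(\phi\) simultaneously, already on series-parallel graphs.

The upper bound rests on one property of interdiction. If a strategy is better than another one against some player, then it deletes an arc of that player's best response to the other strategy, and its own values do not depend on the length of this arc. We use this to bound the expected number of non-dominated points by a packing term plus half of the same quantity for a subset of the strategies. The argument does not involve paths. It also covers, for example, spanning tree, matching and knapsack interdiction, it bounds all moments, and it allows different objectives to depend on the same random weights.

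In Section~\ref{sec:treewidth}, we use the last two features to compute all non-dominated points in expected polynomial time on graphs of bounded treewidth, when all players have independently perturbed integer lengths. Unless \(\mathcal{P}=\mathcal{NP}\), no other minor-closed class admits such an algorithm. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and problem formulation}\label{sec:problem}

Let \(G=(V,A)\) be a directed network with \(n\) vertices, \(m\ge1\) arcs, source \(s\) and sink \(t\ne s\). Parallel arcs are allowed, and \(\mathbb{N}\) includes \(0\). Player \(i\in\{1,\ldots,p\}\) has a length function \(l^i:A\to\mathbb{R}_{\ge0}\). Given costs \(c:A\to\mathbb{N}\) and a budget \(B\in\mathbb{N}\), the set of feasible interdiction strategies is
\begin{equation*}
\Gamma:=\Big\{\gamma\subseteq A \;\Big|\; c(\gamma):=\sum_{a\in\gamma}c(a)\le B\Big\}.
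\end{equation*}
Let \(f^i(\gamma)\) be the \(l^i\)-length of a shortest \(s\)-\(t\)-path in \(G-\gamma\), or \(\infty\) if there is no such path. The problem \Problem\ is to maximize \((f^1(\gamma),\ldots,f^p(\gamma))\) over \(\Gamma\).

A vector \emph{dominates} another one if it is different from it and at least as large in every component, cf. \cite{ehrgott2005}. A \emph{non-dominated point} is an attainable objective vector that is dominated by no attainable vector. We write \(Z_N\) for the set of non-dominated points, so a point attained by several strategies is counted once.

In the following models, the network, the costs, the budget and the distributions are fixed first, and the lengths are drawn afterwards.

\begin{definition}\label{def:noise}
Let \(\phi\ge1\). An instance of \Problem\ has
\begin{itemize}
\item \emph{independent noise}, if the lengths \(l^i(a)\) with \(i\le p-1\) and \(a\in A\) are independent and have densities on \([0,1]\) bounded by \(\phi\), and \(l^p\) is independent of them (for instance, deterministic);
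\item \emph{common noise}, if \(l^i(a)=b^i(a)+w_a\in[0,1]\) for all \(i\le p\) and \(a\in A\), where the \(b^i(a)\) are fixed and the \(w_a\) are independent with densities bounded by \(\phi\);
\item \emph{discrete noise}, if the lengths \(l^i(a)\) with \(i\le p\) and \(a\in A\) are independent integers in \(\{0,\ldots,L\}\), where \(L\ge1\), and each of them takes each value with probability at most \(\phi/L\).
\end{itemize}
\end{definition}

A typical example is a length that is uniform on an adversarially chosen interval of width \(1/\phi\). The larger \(\phi\) is, the closer the models are to the worst case.

We prove the upper bound in a more general setting, in which the players are called followers.

\begin{definition}\label{def:system}
An \emph{interdiction system} consists of a set \(E\) of \(M\ge1\) elements, a finite set \(\Gamma\) of strategies, a set \(D(\gamma)\subseteq E\) of deleted elements for each \(\gamma\in\Gamma\), and \(d\ge1\) followers. Follower \(k\) has a finite set \(\mathcal{F}_k\subseteq\mathbb{N}^E\times\mathbb{R}\) of \emph{responses}. For weights \(w\in\mathbb{R}^E\), the \emph{value} of a response \((x,b)\) is \(b+w^\top x\). The response is \emph{available} under \(\gamma\) if \(x_e=0\) for all \(e\in D(\gamma)\). We put
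\begin{equation*}
f_k(\gamma):=\min\{b+w^\top x\mid (x,b)\in\mathcal{F}_k\text{ is available under }\gamma\},
\end{equation*}
where \(\min\emptyset=\infty\). The system is \emph{\((\phi,R)\)-smooth} if \(w\) is random, each \(w_e\) has a conditional density at most \(\phi\) given all other weights, and almost surely all responses have values in \([0,R]\).
\end{definition}

For a random variable \(Y\ge0\) and an integer \(r\ge1\), we write \(\|Y\|_r:=\Ex[Y^r]^{1/r}\).

\section{Smoothed complexity}\label{sec:complexity}

We first bound the number of non-dominated points of an interdiction system. We then apply the bound to \Problem\ and show that the result is tight.

\begin{theorem}\label{thm:general}
Consider a \((\phi,R)\)-smooth interdiction system and a fixed function \(f_0:\Gamma\to\mathbb{R}\cup\{\infty\}\). Let \(Y\) be the number of non-dominated points of \((f_0,f_1,\ldots,f_d)\) on \(\Gamma\). Then, for every integer \(r\ge1\),
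\begin{equation*}
\|Y\|_r\le2\big((2M)^rR\phi+2\big)^d.
\end{equation*}
If \(f_0\) is constant, then \(\|Y\|_r\le2d\,\big((2M)^rR\phi+2\big)^{d-1}\).
\end{theorem}

\begin{proof}
Put
\begin{equation*}
\varepsilon:=\frac{1}{(2M)^r\phi},\qquad q:=\lfloor R/\varepsilon\rfloor+2.
\end{equation*}
Let \(K:=q^d\) for the first claim and \(K:=dq^{d-1}\) for the second. It suffices to show that \(\|Y\|_r\le2K\).

For \(k\ge1\), whether \(f_k(\gamma)=\infty\) does not depend on \(w\). We replace each such value by the constant \(R+2\varepsilon\). Almost surely, this does not change \(Y\). The modified functions are real-valued and continuous in \(w\in\mathbb{R}^E\), and they have the following property:
\begin{equation}\label{eq:mono}
f_k(\gamma)\text{ is nondecreasing in }w_e\text{, and it is constant in }w_e\text{ if }e\in D(\gamma).
\end{equation}

Fix a linear order \(\prec\) on \(\Gamma\), independent of \(w\), along which \(f_0\) is nonincreasing. Let \(S\subseteq\Gamma\). For each non-dominated point of the problem restricted to \(S\), call the first strategy in \(S\) that attains it a \emph{representative}. Let \(\Rep(S)\) be the set of representatives. By definition,
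\begin{equation}\label{eq:subset}
\Rep(S)\cap S'\subseteq\Rep(S')\quad\text{for all }S'\subseteq S.
\end{equation}
We bound the finite number
\begin{equation*}
\nu:=\max_{S\subseteq\Gamma}\big\|\,|\Rep(S)|\,\big\|_r,
\end{equation*}
which is at least \(\|Y\|_r\). Fix a set \(S\) that attains the maximum. The \emph{margin} of \(\gamma\in S\) is
\begin{equation}\label{eq:margin}
g_\gamma(w):=\min_{\gamma'\in S,\ \gamma'\prec\gamma}\ \max_{1\le k\le d}\big(f_k(\gamma)-f_k(\gamma')\big),
\end{equation}
with \(g_\gamma=\infty\) for the first strategy in \(S\).

Every representative \(\gamma\) has a positive margin. Otherwise, an earlier strategy \(\gamma'\in S\) would be at least as good in \(f_1,\ldots,f_d\), and also in \(f_0\) by the choice of the order. It would then dominate \(\gamma\) or attain the same point, and both are impossible. We call a representative \emph{wide} if its margin exceeds \(\varepsilon\), and \emph{narrow} if its margin lies in \((0,\varepsilon]\).

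\medskip\noindent
\emph{Step 1: Almost surely, there are at most \(K\) wide representatives.}
Give a value \(y\in[0,R]\) the index \(\lfloor y/\varepsilon\rfloor\), and give the value \(R+2\varepsilon\) the index \(q-1\). The indices of \(f_1(\gamma),\ldots,f_d(\gamma)\) form the \emph{cell} of \(\gamma\), a vector in \(\{0,\ldots,q-1\}^d\). If two strategies in \(S\) have the same cell, then the later one has a margin less than \(\varepsilon\). Hence the wide representatives have distinct cells, and there are at most \(q^d\) of them.

If \(f_0\) is constant, then the cells of two representatives cannot differ by a nonzero multiple of \((1,\ldots,1)\), since one representative would dominate the other. So each line in this direction contains the cell of at most one wide representative. Every such line that contains a cell also contains a cell with a zero entry, and there are at most \(dq^{d-1}\) cells with a zero entry.

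\medskip\noindent
\emph{Step 2: Almost surely, each narrow representative \(\gamma\) has an element \(e\in D(\gamma)\) with \(\partial g_\gamma/\partial w_e\le-1\).}
Regard the values of all responses and the constant \(R+2\varepsilon\) as affine functions of \(w\), and let \(\mathcal{A}\) be the finite set of all differences of two such functions. Because the weights have conditional densities, distinct members of \(\mathcal{A}\) almost surely take distinct values. Fix such a point \(w\) at which, moreover, all responses have values in \([0,R]\).

Let \(\gamma\) be narrow. The function \(g_\gamma\) is continuous, and at every point it equals some member of \(\mathcal{A}\). In a neighborhood of \(w\), it therefore coincides with the unique member of \(\mathcal{A}\) whose value at \(w\) is \(g_\gamma(w)\).

Choose \(\gamma'\) and \(k\) with \(g_\gamma(w)=f_k(\gamma)-f_k(\gamma')\). This difference lies in \((0,\varepsilon]\), so neither term equals \(R+2\varepsilon\). Let \((x,b)\) and \((x',b')\) be optimal responses of follower \(k\) to \(\gamma\) and \(\gamma'\), respectively. By the previous paragraph,
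\begin{equation*}
g_\gamma(\tilde w)=b-b'+\tilde w^\top(x-x')\quad\text{for all }\tilde w\text{ near }w.
\end{equation*}
The value of \((x',b')\) is smaller than \(f_k(\gamma)\), so this response is not available under \(\gamma\). Thus \(x'_e\ge1\) for some \(e\in D(\gamma)\). Since \((x,b)\) is available under \(\gamma\), we have \(x_e=0\). It follows that \(\partial g_\gamma/\partial w_e=-x'_e\le-1\).

\medskip\noindent
\emph{Step 3: The contribution of one element.}
For \(e\in E\), let \(S_e:=\{\gamma\in S\mid e\in D(\gamma)\}\). Let \(T_e\) be the number of strategies \(\gamma\in\Rep(S_e)\) that satisfy
\begin{equation}\label{eq:event}
0<g_\gamma(w)\le\varepsilon\quad\text{and}\quad\frac{\partial g_\gamma}{\partial w_e}(w)\text{ exists and is at most }-1.
\end{equation}
Here, \(g_\gamma\) is still the margin with respect to \(S\). By \eqref{eq:subset} and Steps~1 and~2, almost surely
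\begin{equation}\label{eq:split}
|\Rep(S)|\le K+\sum_{e\in E}T_e.
\end{equation}

Condition on all weights except \(w_e\). By \eqref{eq:mono}, this fixes the objective vectors of all strategies in \(S_e\), and hence it fixes the set \(\Rep(S_e)\). Let \(\gamma\in\Rep(S_e)\) have a finite margin, and let \(h(u)\) be this margin when \(w_e=u\). The function \(h\) is continuous and piecewise affine with finitely many pieces. By \eqref{eq:mono} and \eqref{eq:margin}, it is nonincreasing. The set \(I:=h^{-1}((0,\varepsilon])\) is therefore an interval, on which \(-h'\ge0\) and \(\int_I(-h')\le\varepsilon\). Consequently, the points of \(I\) with \(h'\le-1\) have Lebesgue measure at most \(\varepsilon\), and \eqref{eq:event} has conditional probability at most \(\phi\varepsilon\).

The conditional expectation of \(T_e\) is thus at most \(\phi\varepsilon\,|\Rep(S_e)|\). Since \(T_e^r\le|\Rep(S_e)|^{r-1}\,T_e\), we obtain
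\begin{equation*}
\Ex[T_e^r]\le\phi\varepsilon\,\Ex\big[|\Rep(S_e)|^r\big]\le\phi\varepsilon\,\nu^r=\Big(\frac{\nu}{2M}\Big)^r.
\end{equation*}

\medskip\noindent
\emph{Step 4: Summing up.}
Minkowski's inequality, applied to \eqref{eq:split}, gives
\begin{equation*}
\nu\le K+\sum_{e\in E}\|T_e\|_r\le K+\frac{\nu}{2}.
\end{equation*}
As \(\nu\) is finite, we conclude that \(\nu\le2K\).
\end{proof}

Exposing all weights but one in order to control a gap between solutions is a technique of \cite{beier2004,beier2006}, and grids in the objective space are used throughout the work on linear objectives cited above. What is specific here is the choice of the weight in Step~2, and the comparison of the narrow representatives with \(\nu\) itself in Step~3.

\begin{theorem}\label{thm:upper}
Let \(p\ge2\). Every instance of \Problem\ satisfies
\begin{equation*}
\Ex|Z_N|\le
\begin{cases}
2\,\big(2(p-1)mn\phi+2\big)^{p-1}&\text{under independent noise,}\\
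2p\,\big(2mn\phi+2\big)^{p-1}&\text{under common noise.}
\end{cases}
\end{equation*}
The same bounds hold if each player has its own source and sink, and if \(\Gamma\) is any fixed family of arc sets.
\end{theorem}

\begin{proof}
For independent noise, condition on \(l^p\) and put \(f_0:=f^p\). Let \(E:=A\times\{1,\ldots,p-1\}\), \(w_{(a,i)}:=l^i(a)\) and \(D(\gamma):=\gamma\times\{1,\ldots,p-1\}\). For each simple path \(P\) from its source to its sink, follower \(i\le p-1\) has the response \((x,0)\), where \(x\) is the incidence vector of \(A(P)\times\{i\}\). This system is \((\phi,n)\)-smooth, with \(M=(p-1)m\) and \(d=p-1\). The first claim of Theorem~\ref{thm:general} with \(r=1\) gives the bound.

For common noise, let \(E:=A\), \(D(\gamma):=\gamma\) and \(f_0:=0\). A simple path \(P\) gives follower \(i\le p\) the response that consists of the incidence vector of \(A(P)\) and the constant \(\sum_{a\in A(P)}b^i(a)\). Now the second claim applies with \(M=m\), \(R=n\), \(d=p\) and \(r=1\).
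\end{proof}

\begin{remark}\label{rem:scope}
The responses in Theorem~\ref{thm:general} may equally be spanning trees or integral flows with perturbed unit costs. If the followers maximize a profit \(w^\top x\in[0,R]\), as in matching or knapsack interdiction, we apply the theorem to the values \(R+(-w)^\top x\). Arcs that no strategy deletes need no noise, since their lengths can be included in the constants \(b\). In particular, the theorem covers the variant in which interdiction raises the perturbed length of an arc to a prescribed larger value: this value is the length of a parallel arc that cannot be deleted.
\end{remark}

\begin{remark}\label{rem:limits}
Two examples show that the deletion of random weights is essential.

First, let a strategy be any nonempty family \(\mathcal{Q}\) of subsets of \(E\), with objectives \(|\mathcal{Q}|\) and \(\min_{X\in\mathcal{Q}}\sum_{e\in X}w_e\). For independent uniform weights, all subset sums are almost surely distinct. The best family of size \(j\) attains the \(j\)-th largest sum, so there are \(2^M\) non-dominated points. Thus Theorem~\ref{thm:general} does not extend to arbitrary max-min objectives.

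Second, let \(G\) be a single path with unit costs and \(B=\lfloor m/2\rfloor\). Suppose that interdicting the \(j\)-th arc adds the fixed increments \((2^{-j},1-2^{-j})\) to its two perturbed lengths. Then the noise only translates the set of attainable points. As in the construction of \cite{busam2020}, the \(\binom{m}{B}\) strategies of size \(B\) give distinct non-dominated points.
\end{remark}

We now prove the matching lower bound. Multiplying a set of points by shifts of geometrically increasing size follows the cloning idea of \cite{brunsch2014}. The factor \(m\) comes from a bundle of parallel arcs, which the interdictor can delete in the order of their realized lengths.

\begin{theorem}\label{thm:lower}
Let \(p\ge2\), \(m\ge2n\) and \(16\le\phi\le2^{n/(4p)}\). For independent noise as well as for common noise, there is an instance of \Problem\ on a two-terminal series-parallel network with at most \(n\) vertices and at most \(m\) arcs, in which all lengths are perturbed, such that almost surely
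\begin{equation*}
|Z_N|\ge\frac{1}{(p-1)!}\Big(\frac{mn\phi}{512\,p^2}\Big)^{p-1}.
\end{equation*}
\end{theorem}

\begin{proof}
The assumptions imply \(n\ge16p\). Put
\begin{equation*}
\eta:=\frac1\phi,\qquad \kappa:=\Big\lfloor\frac{m}{2p}\Big\rfloor,\qquad h:=\Big\lfloor\frac{n}{4p}\Big\rfloor,\qquad J:=\lfloor\log_2\phi\rfloor-4\ge0,
\end{equation*}
and let \(N:=\kappa2^J(h+1)\) and \(B:=N-1\). An arc of cost \(B+1\) is called \emph{protected}, and every other arc is called \emph{removable}.

The network is the parallel composition of \(p\) blocks. Block \(i\) is the series composition of one segment of each type \(0,1,\ldots,J\) and \(h\) segments of type \(J+1\). We describe the segments together with the base lengths of their arcs for player \(i\).
\begin{itemize}
\item A segment of type \(0\) consists of \(\kappa\) parallel arcs. One is protected and has base length \(\eta\). The others have cost \(1\) and base length \(0\).
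\item A segment of type \(j\ge1\) consists of two parallel arcs. One is protected and has base length \((2^{j+2}-1)\eta\). The other has cost \(\kappa2^{j-1}\) and base length \(0\).
\end{itemize}
For every other player, all arcs of block \(i\) have base length \(1/2\). Each length is its base length plus a uniform noise term from \([0,\eta]\). These terms are drawn independently, either for each pair of an arc and a player or once for each arc. All lengths lie in \([0,1]\).

Since \(J+h\le n/(2p)\), there are \(2+p(J+h)\le n\) vertices and \(p\kappa+2p(J+h)\le m/2+n\le m\) arcs.

Every \(s\)-\(t\)-path has \(1+J+h\) arcs, and no feasible strategy disconnects a block. For player \(i\), the arcs of block \(i\) have length at most \(2^{J+3}\eta\le1/2\), and all other arcs have length at least \(1/2\). Hence \(f^i(\gamma)\) is the \(l^i\)-distance through block \(i\). For \(\beta\in\{0,\ldots,B\}\), let \(v_i(\beta)\) be the largest such distance that can be achieved at cost at most \(\beta\). We claim that, almost surely, \(v_i\) is strictly increasing.

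The removable arcs of one block have total cost
\begin{equation*}
(\kappa-1)+\kappa(2^J-1)+h\kappa2^J=B.
\end{equation*}
So, for \(\beta<B\), a strategy that attains \(v_i(\beta)\) leaves some removable arc of block \(i\) in place. Let \(j\) be the smallest type of a segment that contains such an arc.

If \(j=0\), delete the shortest remaining arc of the segment of type \(0\). Almost surely, the lengths in this segment are distinct and this arc is removable. The cost grows by one, and the distance increases strictly.

If \(j\ge1\), then all removable arcs of smaller type are deleted. Their total cost is \((\kappa-1)+\kappa(2^{j-1}-1)=\kappa2^{j-1}-1\). Restore them, and delete a remaining removable arc of type \(j\) instead. Again, the cost grows by one. The new deletion increases the distance by at least \((2^{j+2}-2)\eta\), while restoring the arcs decreases it by at most
\begin{equation*}
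2\eta+\sum_{k=1}^{j-1}2^{k+2}\eta=(2^{j+2}-6)\eta.
\end{equation*}
This proves the claim.

For every \((\beta_1,\ldots,\beta_p)\in\mathbb{N}^p\) with sum \(B\), the point \((v_1(\beta_1),\ldots,v_p(\beta_p))\) is attainable. By the claim, these points are distinct. A feasible strategy that is at least as good in every component must spend at least \(\beta_i\) in block \(i\) for every \(i\). It therefore spends exactly \(\beta_i\) there and attains the same point. Thus all these points are non-dominated, and their number is
\begin{equation*}
\binom{N+p-2}{p-1}\ge\frac{N^{p-1}}{(p-1)!}.
\end{equation*}
Finally, \(\kappa\ge m/(4p)\), \(2^J\ge\phi/32\) and \(h+1\ge n/(4p)\), so \(N\ge mn\phi/(512p^2)\).
\end{proof}

For fixed \(p\), and in the range of Theorem~\ref{thm:lower}, the largest possible value of \(\Ex|Z_N|\) is therefore \(\Theta((mn\phi)^{p-1})\) under both independent and common noise. Some upper limit on \(\phi\) is unavoidable, because \(|Z_N|\le2^m\).

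\section{Solution method for graphs of bounded treewidth}\label{sec:treewidth}

We turn to computing \(Z_N\). We use discrete noise, so that the input is finite and running times count bit operations. The treewidth of a network is that of its underlying undirected graph. We first transfer Theorem~\ref{thm:general} to integer lengths, with a bound that does not depend on \(L\).

\begin{lemma}\label{lem:discrete}
Assume discrete noise. Let \(H\) be a fixed subgraph of \(G\) with at least one arc, let \(S\) be a fixed family of subsets of \(A(H)\), and let \(f_0:S\to\mathbb{R}\) be fixed. Suppose that each of \(f_1(\gamma),\ldots,f_d(\gamma)\) is the distance in \(H-\gamma\) between two fixed vertices for one fixed player. Then the number \(Y\) of non-dominated points of \((f_0,\ldots,f_d)\) on \(S\) satisfies, for every integer \(r\ge1\),
\begin{equation*}
\|Y\|_r\le2\big((2pm)^rn^2\phi+2\big)^d.
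\end{equation*}
\end{lemma}

\begin{proof}
Add to every length an independent uniform number from \([0,1/n)\), and denote the new distances by \(\tilde f_k\). A simple path has fewer than \(n\) arcs, so \(\lfloor\tilde f_k(\gamma)\rfloor=f_k(\gamma)\), where \(\lfloor\infty\rfloor=\infty\).

Let \(\gamma\) attain a non-dominated point \(y\) of the original problem. Some strategy \(\gamma^*\) attains a non-dominated point of \((f_0,\tilde f_1,\ldots,\tilde f_d)\) and is at least as good as \(\gamma\) in all these objectives. After rounding the last \(d\) components down, its point is at least \(y\) and is attainable in the original problem, so it equals \(y\). Hence the new problem has at least \(Y\) non-dominated points.

The new lengths are independent with densities at most \(n\phi/L\), and every simple path has length at most \((n-1)(L+1/n)\le nL\). As in the proof of Theorem~\ref{thm:upper}, we obtain an \((n\phi/L,nL)\)-smooth interdiction system on the elements \(A(H)\times\{1,\ldots,p\}\). Theorem~\ref{thm:general} gives the bound.
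\end{proof}

The algorithm records distances between boundary vertices, as \cite{dvorak2018} do for length-bounded cuts. It discards dominated partial solutions, as \cite{nemhauser1969} and \cite{busam2020} do. All distances of one player depend on the same random lengths, so the analysis relies on the fact that Theorem~\ref{thm:general} allows shared weights.

Let \(G\) have treewidth at most \(\tau\). For a subgraph \(H\), let its \emph{boundary} \(X(H)\) consist of \(s\), \(t\) and all vertices that are incident both to an arc of \(H\) and to an arc outside \(H\). We regard every subgraph as having the vertex set \(V\).

For fixed \(\tau\), a tree decomposition of width at most \(\tau\) can be found in linear time, cf. \cite{bodlaender1996}. Root it, and attach each arc as a new leaf to a node whose bag contains both ends of the arc. Then remove subtrees without arcs, split nodes with more than two children into copies, and suppress nodes with one child. This gives a binary tree \(T_G\) whose \(m\) leaves are the arcs. We identify each node with the subgraph \(H\) formed by the arcs below it. Apart from \(s\) and \(t\), the vertices of \(X(H)\) lie in a single bag, so \(|X(H)|\le\tau+3\). The tree \(T_G\) does not depend on the lengths.

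\begin{definition}
Let \(H\) be a node of \(T_G\), and let \(\gamma\subseteq A(H)\) with \(c(\gamma)\le B\). Write \(\delta^i_H(u,v;\gamma)\) for the \(l^i\)-distance from \(u\) to \(v\) in \(H-\gamma\). The \emph{label} of \(\gamma\) at \(H\) is the vector that consists of \(-c(\gamma)\) and the values \(\delta^i_H(u,v;\gamma)\) for all \(i\le p\) and all distinct \(u,v\in X(H)\). By \(\mathcal{L}(H)\), we denote the set of non-dominated labels at \(H\).
\end{definition}

We compute the sets \(\mathcal{L}(H)\) from the leaves upwards and store one strategy with each label. At a leaf, there are at most two strategies to compare. At a node \(H\) with children \(H_1\) and \(H_2\), we form all unions \(\gamma_1\cup\gamma_2\) of cost at most \(B\), where \(\gamma_j\) is stored at \(H_j\). We compute their labels with a shortest path algorithm and remove dominated and repeated labels by pairwise comparison. At the root, we keep only the \(p\) distances from \(s\) to \(t\) and remove dominated and repeated vectors once more.

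\begin{theorem}\label{thm:correct}
For all nonnegative lengths, the algorithm computes \(Z_N\) together with one strategy for each point.
\end{theorem}

\begin{proof}
Let \(H\) have children \(H_1\) and \(H_2\), and let \(\gamma=\gamma_1\cup\gamma_2\) with \(\gamma_j\subseteq A(H_j)\). Note that \(X(H)\subseteq X(H_1)\cup X(H_2)\). For player \(i\), form an auxiliary network on \(X(H_1)\cup X(H_2)\). It has an arc \((u,v)\) of length \(\delta^i_{H_j}(u,v;\gamma_j)\) for \(j=1,2\) and all distinct \(u,v\in X(H_j)\).

Between vertices of \(X(H)\), the auxiliary network and \(H-\gamma\) have the same distances. Indeed, an auxiliary path of finite length expands to a walk in \(H-\gamma\) of the same length. Conversely, split a simple path in \(H-\gamma\) between vertices of \(X(H)\) into maximal subpaths that lie in \(H_1\) or in \(H_2\). Each end of a subpath in \(H_j\) is \(s\) or \(t\), or it is incident to an arc outside \(H_j\). It thus belongs to \(X(H_j)\), and the subpath can be replaced by an auxiliary arc that is no longer. It follows that the label of \(\gamma\) is a componentwise nondecreasing function of the labels of \(\gamma_1\) and \(\gamma_2\).

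Now use induction on \(T_G\). The leaves are handled correctly. If \(c(\gamma)\le B\), then for \(j=1,2\) some strategy \(\gamma_j'\) stored at \(H_j\) has a label that is at least the label of \(\gamma_j\). The union \(\gamma_1'\cup\gamma_2'\) costs at most \(c(\gamma)\), so the algorithm forms it, and its label is at least the label of \(\gamma\). Since the algorithm forms only feasible strategies, the labels that remain at \(H\) are exactly \(\mathcal{L}(H)\).

In particular, for every \(\gamma\in\Gamma\), some strategy stored at the root is at least as good against all players. The last step therefore returns \(Z_N\).
\end{proof}

\begin{theorem}\label{thm:time}
Fix \(p\) and \(\tau\). On networks of treewidth at most \(\tau\) with discrete noise, arbitrary costs and an arbitrary budget, the expected running time of the algorithm is polynomial in \(\phi\), \(\log(L+1)\) and the encoding length of \((G,c,B)\).
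\end{theorem}

\begin{proof}
A label contains at most \(p(\tau+3)^2\) distances. Lemma~\ref{lem:discrete} with \(f_0=-c\) and \(r=4\) shows that every node \(H\) satisfies
\begin{equation*}
\big\|\,|\mathcal{L}(H)|\,\big\|_4\le\Lambda:=2\big((2pm)^4n^2\phi+2\big)^{p(\tau+3)^2}.
\end{equation*}
At a node with children \(H_1\) and \(H_2\), the algorithm performs \(\mathcal{O}(|\mathcal{L}(H_1)|^2|\mathcal{L}(H_2)|^2)\) computations and comparisons of labels. By the Cauchy--Schwarz inequality, the expectation of this number is \(\mathcal{O}(\Lambda^4)\). There are \(m-1\) such nodes, and the last step needs \(\mathcal{O}(\Lambda^2)\) comparisons in expectation. Each of these operations takes time polynomial in \(\log(L+1)\) and the encoding length of \((G,c,B)\).
\end{proof}

Among minor-closed classes, this result cannot be extended.

\begin{corollary}\label{cor:dichotomy}
Assume \(\mathcal{P}\ne\mathcal{NP}\). Fix \(p\) and a minor-closed class \(\mathcal{C}\) of undirected graphs, and consider instances of \Problem\ with discrete noise whose underlying graph is in \(\mathcal{C}\). A deterministic algorithm that computes \(Z_N\) in expected time polynomial in \(\phi\), \(\log(L+1)\) and the encoding length of \((G,c,B)\) exists if and only if \(\mathcal{C}\) has bounded treewidth.
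\end{corollary}

\begin{proof}
For bounded treewidth, apply Theorems~\ref{thm:correct} and~\ref{thm:time}. A minor-closed class of unbounded treewidth contains all planar graphs, cf. \cite{robertson1986}. For one player on a planar directed network, it is strongly \(\mathcal{NP}\)-complete to decide whether the interdictor can raise the distance above a given value, cf. \citet[Theorem~1.3]{pan2016}. Take such an instance with polynomially bounded lengths, let \(L\ge1\) be a polynomial upper bound on them, and give these lengths to all \(p\) players. Fixed lengths are a case of discrete noise with \(\phi=L\). The algorithm would thus compute \(Z_N\), and with it the optimal value, in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of players, exponentially large non-dominated sets in shortest path network interdiction do not survive noise of inverse polynomial magnitude in the arc lengths. Under independent or common noise, the expected number of non-dominated points is \(\mathcal{O}((mn\phi)^{p-1})\) on every network. Series-parallel networks attain this order in the range of Theorem~\ref{thm:lower}. Under discrete noise, the whole non-dominated set can be computed in expected polynomial time on graphs of bounded treewidth.

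Three questions remain. Our lower bound uses different interdiction costs, and the right order for unit costs is open. We do not know whether the \(r\)-th moment of \(|Z_N|\) is \(\mathcal{O}((mn\phi)^{r(p-1)})\) for fixed \(r\), since Theorem~\ref{thm:general} gives a larger polynomial. Finally, the exponent in our running time bound is quadratic in the treewidth, and it would be interesting to make it linear.

\begin{thebibliography}{99}

\bibitem[Ball et~al.(1989)]{ball1989}
Ball, M.O., Golden, B.L., Vohra, R.V., 1989. Finding the most vital arcs in a network. Operations Research Letters 8, 73--76.

\bibitem[Beier et~al.(2023)]{beier2023}
Beier, R., R\"oglin, H., R\"osner, C., V\"ocking, B., 2023. The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Mathematical Programming 200, 319--355.

\bibitem[Beier and V\"ocking(2004)]{beier2004}
Beier, R., V\"ocking, B., 2004. Random knapsack in expected polynomial time. Journal of Computer and System Sciences 69, 306--329.

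\bibitem[Beier and V\"ocking(2006)]{beier2006}
Beier, R., V\"ocking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing 35, 855--881.

\bibitem[Bodlaender(1996)]{bodlaender1996}
Bodlaender, H.L., 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM Journal on Computing 25, 1305--1317.

\bibitem[Brunsch et~al.(2014)]{brunsch2014}
Brunsch, T., Goyal, N., Rademacher, L., R\"oglin, H., 2014. Lower bounds for the average and smoothed number of Pareto-optima. Theory of Computing 10, 237--256.

\bibitem[Brunsch and R\"oglin(2015)]{brunsch2015}
Brunsch, T., R\"oglin, H., 2015. Improved smoothed analysis of multiobjective optimization. Journal of the ACM 62(1), Article 4.

\bibitem[Busam et~al.(2020)]{busam2020}
Busam, S., Sch\"afer, L.E., Ruzika, S., 2020. The two player shortest path network interdiction problem. arXiv:2004.08338.

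\bibitem[Dvo\v{r}\'ak and Knop(2018)]{dvorak2018}
Dvo\v{r}\'ak, P., Knop, D., 2018. Parameterized complexity of length-bounded cuts and multicuts. Algorithmica 80, 3597--3617.

\bibitem[Ehrgott(2005)]{ehrgott2005}
Ehrgott, M., 2005. Multicriteria Optimization, 2nd ed. Springer.

\bibitem[Israeli and Wood(2002)]{israeli2002}
Israeli, E., Wood, R.K., 2002. Shortest-path network interdiction. Networks 40, 97--111.

\bibitem[Kolman(2018)]{kolman2018}
Kolman, P., 2018. On algorithms employing treewidth for \(L\)-bounded cut problems. Journal of Graph Algorithms and Applications 22, 177--191.

\bibitem[Moitra and O'Donnell(2012)]{moitra2012}
Moitra, A., O'Donnell, R., 2012. Pareto optimal solutions for smoothed analysts. SIAM Journal on Computing 41, 1266--1284.

\bibitem[Nemhauser and Ullmann(1969)]{nemhauser1969}
Nemhauser, G.L., Ullmann, Z., 1969. Discrete dynamic programming and capital allocation. Management Science 15, 494--505.

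\bibitem[Pan and Schild(2016)]{pan2016}
Pan, F., Schild, A., 2016. Interdiction problems on planar graphs. Discrete Applied Mathematics 198, 215--231. Theorem numbering as in arXiv:1305.1407.

\bibitem[Robertson and Seymour(1986)]{robertson1986}
Robertson, N., Seymour, P.D., 1986. Graph minors. V. Excluding a planar graph. Journal of Combinatorial Theory, Series B 41, 92--114.

\bibitem[R\"oglin and Teng(2009)]{roeglin2009}
R\"oglin, H., Teng, S.-H., 2009. Smoothed analysis of multiobjective optimization. In: Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, pp. 681--690.

\bibitem[Spielman and Teng(2004)]{spielman2004}
Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385--463.

\end{thebibliography}

\end{document}
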